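# Analyzing a Projection Method with a Self-Adjoint Operator

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of a theorem of Bauschke and Corless:

*Suppose $A$, $B$ are the orthogonal projections onto closed subspaces $U$, $V$ of a Hilbert space. For any starting points $x_0,x_1$, the iterates*
$$x_n:=\tfrac12Bx_{n-1}+\tfrac12Ax_{n-2},\qquad n\ge2,$$
*converge in norm to the orthogonal projection of $\frac13x_0+\frac23x_1$ onto $U\cap V$.*

The proof rests on one observation: for a suitable inner product, the pairs $(Ax_n,x_{n+1})$ form an orbit of a self-adjoint contraction.

## 1. Introduction

SETTING. Our standing notation is as follows:

- $X$ is a real or complex Hilbert space, of any dimension;
- $U$ and $V$ are arbitrary closed subspaces of $X$;
- $A$, $B$, $C$ are the orthogonal projections onto $U$, $V$, $U\cap V$, respectively.

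Projection methods approximate $C$ using only $A$ and $B$. The subject begins with a classical theorem [7], which we quote for context and do not use.

**Fact 1 (von Neumann, 1933)** For every $y\in X$, the sequence $y,Ay,BAy,ABAy,\ldots$ tends to $Cy$ in norm.

An *asynchronous* method allows a projection to act on an outdated iterate. Bauschke and Corless [1] studied the model case in which $A$ lags one step behind $B$:

$$\boxed{x_0,x_1\in X,\qquad x_n:=\tfrac12Bx_{n-1}+\tfrac12Ax_{n-2}\quad(n\ge2).}$$

They showed that $x_n\to C(\frac13x_0+\frac23x_1)$ in norm [1, Theorem 10]. Their proof

- expands $x_n$ in alternating products of $A$ and $B$, which gives three infinite matrices of coefficients;
- finds the generating functions of all columns, and the sums of all rows, of these matrices;
- combines this information with Fact 1 and a vector-valued version of Toeplitz's summability theorem.

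We know of no other published proof of the full theorem. The case $A=B=I$ is a moving average, and such recurrences are treated through their companion matrices by Bauschke, Sarada and Wang [2]. Asynchronous schemes for general nonexpansive maps have also been studied, for instance by Heaton and Censor [3], but there the conclusion is weak convergence.

Our purpose is to prove the full theorem directly, without expanding the iterates and without quoting any convergence theorem. We need only the basic properties of orthogonal projections, the parallelogram law and completeness.

Several ingredients are borrowed. Product spaces have been standard for projection methods since Pierra [5]. Replacing a symmetric second-order problem by a symmetric first-order one is familiar from quadratic eigenvalue problems [6]. The Cauchy argument in (4) below is the device that von Neumann used to prove Fact 1. The conserved quantity that identifies the limit comes from the left eigenvector of the companion matrix, as in [2]. Our contribution is the choice of state that makes the boxed iteration self-adjoint.

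Section 2 introduces this state and checks two identities. Section 3 deduces the theorem.

## 2. The algebraic part: two identities

Make $H:=U\times X$ a Hilbert space by setting
$$\langle(u,x),(u',x')\rangle:=\langle u,u'\rangle+2\langle x,x'\rangle.$$
Define a bounded linear operator $T\colon H\to H$ and points $z_n\in H$ by
$$T(u,x):=\bigl(Ax,\ \tfrac12(u+Bx)\bigr),\qquad z_n:=(Ax_n,\ x_{n+1}).$$
The iteration gives $z_{n+1}=Tz_n$, so
$$z_n=T^nz_0,\qquad n\ge0.\tag{1}$$

**Observation 2** For all $z=(u,x)$ and $z'=(u',x')$ in $H$,
$$\langle Tz,z'\rangle=\langle z,Tz'\rangle\tag{2}$$
and
$$\|z\|^2-\|Tz\|^2=\|x-Ax\|^2+\|x-Bx\|^2+\tfrac12\|u-Bx\|^2.\tag{3}$$

*Proof.* Since $A$, $B$ are self-adjoint and $A$ fixes $u$ and $u'$, both sides of (2) equal $\langle x,u'\rangle+\langle u,x'\rangle+\langle Bx,x'\rangle$. By the parallelogram law,
$$\|Tz\|^2=\|Ax\|^2+\tfrac12\|u+Bx\|^2=\|Ax\|^2+\|Bx\|^2+\|u\|^2-\tfrac12\|u-Bx\|^2.$$
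Subtract this from $\|z\|^2=2\|x\|^2+\|u\|^2$ and apply Pythagoras' theorem to obtain (3). □

## 3. The main result

**Theorem 3 (Bauschke and Corless, 1997)** In the setting above, for all $x_0,x_1\in X$,
$$x_n\to C\bigl(\tfrac13x_0+\tfrac23x_1\bigr)\quad\text{in norm.}$$

*Proof.* By (1) and (3), the norms $\|z_n\|$ are nonincreasing, so they have a limit $\ell$. By (1) and (2), $\langle z_{2m},z_{2n}\rangle=\|z_{m+n}\|^2$. Hence
$$\|z_{2m}-z_{2n}\|^2=\|z_{2m}\|^2+\|z_{2n}\|^2-2\|z_{m+n}\|^2\to0\qquad(m,n\to\infty).\tag{4}$$
Thus $(z_{2n})$ converges to some $z=(u,c)\in H$, and $z_{2n+1}\to Tz$.

Since $\|Tz\|=\ell=\|z\|$, identity (3) forces $c=Ac=Bc=u$. So $c\in U\cap V$ and $Tz=z$. The whole sequence $(z_n)$ therefore converges to $z$, and in particular $x_n\to c$.

Finally, $CA=CB=C$, because $U\cap V$ lies in both subspaces. Consequently
$$C(x_{n+1}+2x_{n+2})=C(x_{n+1}+Bx_{n+1}+Ax_n)=C(x_n+2x_{n+1}),\qquad n\ge0.$$
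This constant sequence equals its limit, that is, $C(x_0+2x_1)=3Cc=3c$. □

**Remark 4** It matters that the state records $Ax_n$ instead of $x_n$. The usual state $(x_n,x_{n+1})$ evolves under the companion operator $S(w,x):=(x,\frac12(Aw+Bx))$ on $X\times X$, and in general no inner product makes $S$ self-adjoint. Indeed, if $U=V=\{0\}\ne X$, then $S\neq0$ but $S^2=0$.

One could treat $S$ by the standard method for products of projections (see [4]). That means proving $S^{n+1}z-S^nz\to0$, splitting the space into $\ker(I-S)$ and the closure of the range of $I-S$, and making a density argument. For the self-adjoint operator $T$, line (4) does the work of these steps.

**Remark 5** Other fixed weights, one of the extensions suggested in [1, Remark 12], need no new idea. Let $\alpha,\beta>0$ with $\alpha+\beta=1$, and let $x_n:=\beta Bx_{n-1}+\alpha Ax_{n-2}$. Replace the factor $2$ in the inner product of $H$ by $1/\alpha$, and put $T(u,x):=(Ax,\alpha u+\beta Bx)$. Then (1) holds, both sides of (2) equal $\langle x,u'\rangle+\langle u,x'\rangle+\frac\beta\alpha\langle Bx,x'\rangle$, and (3) becomes
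$$\|z\|^2-\|Tz\|^2=\|x-Ax\|^2+\tfrac\beta\alpha\|x-Bx\|^2+\beta\|u-Bx\|^2.$$
The conserved quantity is now $C(\alpha x_n+x_{n+1})$, so the same proof gives $x_n\to C(\alpha x_0+x_1)/(1+\alpha)$ in norm.

## 4. Conclusion

The proof of the Bauschke–Corless theorem takes three steps.

**Step 1** The pairs $(Ax_n,x_{n+1})$ form an orbit of a self-adjoint contraction on $U\times X$.

**Step 2** Self-adjointness makes the even terms of the orbit a Cauchy sequence. The norm identity (3) shows that their limit is a fixed point $(c,c)$ with $c\in U\cap V$, so the odd terms have the same limit.

**Step 3** The conserved quantity $C(x_n+2x_{n+1})$ determines $c$.

The coefficient matrices, their generating functions, and the theorems of Toeplitz and von Neumann are no longer needed.
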